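# How Far the Strong Converse Can Fail in Almost Lossless Linear Analog Compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $\mathsf R^*(\epsilon)$ be the least number of noiseless linear measurements per symbol from which a Borel decoder recovers a memoryless real source with block error probability at most $\epsilon$. For discrete-continuous mixtures, Wu and Verdú proved that this rate does not depend on $\epsilon\in(0,1)$. We show that this strong converse does not extend to all memoryless sources, and we determine by how much it can fail. Every memoryless real source satisfies**

$$\mathsf R^*(\epsilon)\ \ge\ \frac{\epsilon}{\ln\frac1{1-\epsilon}}\ \mathsf R^*(0+).$$

**The factor is the best possible. For every $\eta>0$ we construct a bounded memoryless source of information dimension one, with $\mathsf R^*(0+)>0$, for which $\mathsf R^*(\epsilon)/\mathsf R^*(0+)$ is within $\eta$ of this factor for all $\epsilon\in(0,1)$.**

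***Index Terms*—Analog compression, compressed sensing, Rényi information dimension, Riesz products, strong converse.**

## I. Introduction

### A. Motivations From the Strong Converse

In fixed-length coding of a memoryless source on a finite alphabet, tolerating an error probability of $0.99$ saves no rate over tolerating $0.01$. Wu and Verdú [1] found the same behavior in analog compression by linear maps. If the source distribution is a discrete-continuous mixture, then $\mathsf R^*(\epsilon)$ equals the weight of the continuous part for every $0<\epsilon<1$ [1, Th. 6]. For other memoryless sources they gave upper bounds, which are also free of $\epsilon$ [1, Ths. 5 and 7]. This suggests looking for one functional of the distribution, perhaps a refinement of information dimension, that equals $\mathsf R^*(\epsilon)$ for all memoryless sources and all $0<\epsilon<1$.

Concentration of measure seems to support this hope. By the blowing-up lemma [2], if a code succeeds with probability bounded away from zero, then most source words become decodable after $o(n)$ symbols are changed. On a finite alphabet the encoder can describe those changes at negligible rate. A linear encoder, however, cannot adapt its measurements to the positions that need changing. We show that this obstacle is real, so that no such functional exists.

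### B. Converses for Linear Encoders

The phase transition for discrete-continuous mixtures was studied further in [3], and the converse was extended to signal separation in [4]. Alberti, Bölcskei, De Lellis, Koliander, and Riegler [5] proved a finite-dimensional strong converse for analytic random vectors. They also constructed a rectifiable random vector that a specially chosen matrix compresses below its dimension. Barański, Gutman, and Śpiewak [6, Prop. 1.4] gave a converse for almost every projection in terms of Hausdorff dimension. Gutman and Śpiewak [7] gave one for Gaussian matrices and a class of mixing sources.

These converses restrict either the source or the matrix. To our knowledge, no memoryless source was known for which $\mathsf R^*(\epsilon)$ varies on $(0,1)$, and no general bound on such variation was available.

### C. Contributions and Methods

We find the infimum of $\mathsf R^*(\epsilon)/\mathsf R^*(0+)$ over memoryless sources with $\mathsf R^*(0+)>0$, for every $0<\epsilon<1$. The lower bound turns an unreliable code into a reliable one by multilevel concatenation, in the spirit of Blokh and Zyablov [8].

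The matching source is a mixture of Riesz products [9]. Its mixing variable is drawn afresh for each symbol, so the source is memoryless. The idea that nondecaying Fourier coefficients produce exceptional projections appears in the work of Nazarov, Peres, and Shmerkin [10] and Rapaport [11]. Our main task is to control all the other projections as well. We reduce this to a finite problem in linear algebra. Its solution uses the van den Berg–Kesten inequality [12], a rank argument of Flanders [13], and the integrality of determinants, used much as in Lück's approximation theorem [14].

### D. Organization of the Paper

Section II fixes notation and Section III states the results. Section IV proves the general lower bound. Section V constructs the source, and Section VI bounds the performance of every linear code for it. The Appendix computes its information dimension.

## II. Notations

- $[n]=\{1,\dots,n\}$, and $\mathbf e_1,\mathbf e_2,\dots$ are the standard basis vectors.
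- $\mathbb R^J$ is the subspace of vectors supported on the index set $J$.
- For a subspace $V\subset\mathbb R^n$ and $K\subset[n]$, $V_K$ is the image of $V$ when the coordinates in $K$ are set to zero. For $J$ disjoint from $K$,
$$\dim(V_K\cap\mathbb R^J)=\dim V_K-\dim V_{K\cup J}.\tag{1}$$
- $\operatorname{col}(\mathbf A)$ is the column space of $\mathbf A$, and $\|\cdot\|$ is the Euclidean or operator norm.
- $\hat\mu(s)=\int e^{\mathrm i s\cdot x}\mu(\mathrm dx)$, and $\log$ has base 2.
- For $0<\epsilon<1$,
$$\psi(\epsilon)=\frac{\epsilon}{\ln\frac1{1-\epsilon}}=\int_0^1(1-\epsilon)^t\,\mathrm dt.\tag{2}$$
This function decreases continuously from 1 to 0.

## III. Definitions and Main Results

Throughout, $X^n$ consists of independent copies of a real random variable $X$. Its information dimension is $d(X)=\lim_m H(\lfloor mX\rfloor)/\log m$, when the limit exists.

*Definition 1 (Linear Compression Rate [1]):* $\mathsf R^*(\epsilon)$ is the infimum of $R>0$ such that, for all large $n$, some $\mathbf A\in\mathbb R^{\lfloor Rn\rfloor\times n}$ and Borel map $g$ satisfy $\mathbb P\{g(\mathbf AX^n)\ne X^n\}\le\epsilon$. We write $\mathsf R^*(0+)=\lim_{\epsilon\downarrow0}\mathsf R^*(\epsilon)$. The *strong converse* holds if $\mathsf R^*(\epsilon)=\mathsf R^*(0+)$ for all $0<\epsilon<1$.

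*Theorem 1 (Linear Encoding: General Converse):* For every memoryless source and all $0<\epsilon<1$,
$$\mathsf R^*(\epsilon)\ge\psi(\epsilon)\,\mathsf R^*(0+).\tag{3}$$

*Proof:* See Section IV-B. □

*Theorem 2 (Linear Encoding: Tightness):* For every $\eta>0$ there is a bounded memoryless source with $d(X)=1$ and $\mathsf R^*(0+)>0$ such that, for all $0<\epsilon<1$,
$$\mathsf R^*(\epsilon)\le(\psi(\epsilon)+\eta)\,\mathsf R^*(0+).\tag{4}$$

*Proof:* See Section VI-D. □

*Corollary 1:* The strong converse fails for some memoryless sources. For every $0<\epsilon<1$, the infimum of $\mathsf R^*(\epsilon)/\mathsf R^*(0+)$ over memoryless sources with $\mathsf R^*(0+)>0$ is $\psi(\epsilon)$.

For example, the supremum of the fraction of measurements saved by allowing error probability $1/2$ is $1-1/(2\ln2)\approx0.28$. Theorem 2 follows from a statement that holds at every blocklength.

*Theorem 3 (Nonasymptotic Bounds):* Let $\mathcal E\subset(0,1)$ be finite and nonempty, and let $\eta>0$. For every sufficiently small $r>0$ there is a bounded memoryless source with $d(X)=1$ that has the following properties for all $n$.

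1) For each $\epsilon\in\mathcal E$, some linear encoder with $\lceil r\psi(\epsilon)n\rceil$ rows and some Borel decoder have error probability at most $\epsilon$.

2) For every $\kappa\le n-2$, every $\mathbf A\in\mathbb R^{\kappa\times n}$, and every Borel map $g$,
$$\mathbb P\{g(\mathbf AX^n)=X^n\}\le\frac{(1+\eta)\,\kappa}{r\,(n-\kappa-1)}.\tag{5}$$

*Proof:* See Section VI-D. □

## IV. General Converse

### A. Auxiliary Results

One extra measurement resolves a countable list. This is the standard Fubini argument, as used in [1, Sec. VI].

*Lemma 1:* Given a matrix $\mathbf A$ and Borel maps $g_1,g_2,\dots$, there are $b\in\mathbb R^n$ and a Borel map $g$ such that
$$\mathbb P\{g(\mathbf AX^n,b\cdot X^n)=X^n\}\ge\mathbb P\{g_j(\mathbf AX^n)=X^n\text{ for some }j\}.$$

*Proof:* Let $g(y,t)$ be the first $g_j(y)$ with $b\cdot g_j(y)=t$, or zero if there is none. For fixed $x$, Lebesgue-almost every $b$ satisfies $b\cdot g_j(\mathbf Ax)\ne b\cdot x$ whenever $g_j(\mathbf Ax)\ne x$. By Fubini's theorem, some $b$ has this property for $P_{X^n}$-almost every $x$. □

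*Lemma 2 (Finner [15]):* Let $Z_1,\dots,Z_L$ be independent, and let $I_1,\dots,I_L\subset[L]$ cover each index exactly $l$ times. If each event $E_a$ depends only on $(Z_i)_{i\in I_a}$, then $\mathbb P(\bigcap_aE_a)^l\le\prod_a\mathbb P(E_a)$.

### B. Proof of Theorem 1

Fix $R>\mathsf R^*(\epsilon)$, $R_0>\mathsf R^*(0+)$, $L\in\mathbb N$, and $0<\eta<1$. For a sufficiently large $m$ we have two codes:

- $(\mathbf A_0,g_0)$, of blocklength $m$, with $k_0\le R_0m$ rows and error probability at most $\eta$;
- $(\mathbf A_1,g_1)$, of blocklength $N=Lm$, with at most $RN$ rows, whose set $S$ of correctly decoded words has probability at least $1-\epsilon$.

Split a block $x\in\mathbb R^N$ into $L$ pieces of length $m$, and let $x_I$ denote the pieces indexed by $I\subset[L]$. Let $S_I$ be the set of those $x_I$ over which the section of $S$ has positive probability, with $S_{[L]}=S$. By Fubini's theorem, almost every $x\in S$ has $x_I\in S_I$.

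Apply Lemma 2 to the $L$ cyclic intervals of length $l$. The geometric mean of the probabilities of the corresponding sets $S_I$ is at least $(1-\epsilon)^{l/L}$, and hence so is their arithmetic mean. Sum over $l$ and choose the best starting point for the intervals. After a cyclic relabeling of the pieces,
$$\sum_{l=1}^L\pi_l\ge\sum_{l=1}^L(1-\epsilon)^{l/L},\qquad\text{where }\pi_l=\mathbb P\{X^N_{[l]}\in S_{[l]}\}.\tag{6}$$

For each $l$ there is a sequence $z_1,z_2,\ldots\in\mathbb R^{(L-l)m}$ such that almost every $x_{[l]}\in S_{[l]}$ has $(x_{[l]},z_j)\in S$ for some $j$. Indeed, a sequence drawn independently from the source works almost surely. For such a $j$,
$$(x_{[l]},z_j)=g_1\big(\mathbf A_1x+\mathbf A_1(0,\,z_j-x_{[L]\setminus[l]})\big).\tag{7}$$

Now encode $G$ blocks together. Recall that $\rho$ linear combinations with Vandermonde coefficients determine any $\rho$ missing entries of a vector when its other entries are known. We measure:

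1) the image of every block under $\mathbf A_1$;

2) for each $l$, $\lceil(1-\pi_l+\eta)G\rceil k_0$ Vandermonde combinations of the $Gk_0$ numbers obtained by applying $\mathbf A_0$ to the $l$th pieces;

3) for each $l$, $\lceil2\eta G\rceil m$ Vandermonde combinations of the $Gm$ symbols in the $l$th pieces.

With probability tending to one as $G\to\infty$, the following holds for every $l$: at most $(1-\pi_l+\eta)G$ blocks have $x_{[l]}\notin S_{[l]}$, and $g_0$ errs on at most $2\eta G$ of the $l$th pieces. Suppose the decoder is told these exceptional sets and suitable indices $j$ for (7).

It then recovers the $l$th pieces in the order $l=L,\dots,1$. As all later pieces are known, (7) gives the $l$th piece of each block with $x_{[l]}\in S_{[l]}$. The measurements in 2) give the $\mathbf A_0$-images of the remaining $l$th pieces. The decoder applies $g_0$ to them and uses 3) to recover those on which $g_0$ errs.

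The side information ranges over a countable set, so Lemma 1 replaces it by one measurement. For blocklengths not divisible by $N$, measure the leftover symbols directly. Counting measurements gives
$$\mathsf R^*(0+)\le R+R_0\Big(1+\eta-\frac1L\sum_l\pi_l\Big)+2\eta.$$
Insert (6), and let $\eta\to0$, $L\to\infty$, $R\downarrow\mathsf R^*(\epsilon)$, and $R_0\downarrow\mathsf R^*(0+)$. By (2), $\mathsf R^*(0+)\le\mathsf R^*(\epsilon)+(1-\psi(\epsilon))\mathsf R^*(0+)$. Since $\mathsf R^*(0+)\le1$, this is (3). □

## V. A Source Built From Riesz Products

Fix $\mathcal E$ and $0<r<1$. For each $\epsilon\in\mathcal E$ and each blocklength, we plant in the source one code that works unless a symbol carries a hidden defect. Lemma 4 will show that an arbitrary encoder can exploit only permuted, sign-changed, and punctured copies of the planted codes.

### A. Construction

*Types.* A type is a pair $c=(\epsilon,N)\in\mathcal E\times\mathbb N$. Put
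$$N_c=N,\qquad\psi_c=\psi(\epsilon),\qquad k_c=\lceil r\psi_cN\rceil,\qquad p_c=1-(1-\epsilon)^{1/N}.$$
Choose matrices $\mathbf B_c\in\mathbb R^{N_c\times k_c}$ whose entries, over all types together, are algebraically independent over $\mathbb Q$. Any $k_c$ or fewer rows of $\mathbf B_c$ are linearly independent. Let $\sigma_c>0$ be the least singular value among the submatrices formed by such sets of rows.

*Rounds.* Assign to each round $\rho=1,2,\dots$ a type $c$ and a vector $h\in\mathbb Q^{N_c}$, so that every pair $(c,h)$ occurs infinitely often. Within a round, write $N=N_c$ and $k=k_c$, and put
$$Q_\rho=2^\rho k(2N+1)^\rho,\qquad T_\rho=2^\rho(4Q_\rho)^N.$$
For each injection $\phi:[N]\to\{0,\dots,Q_\rho-1\}$ choose $\alpha_\phi\in\mathbb R^k$. A generic choice makes any $k$ of these vectors independent, and makes the entries of each $\mathbf B_c\alpha_\phi$ nonzero and distinct in absolute value. By compactness there is $\lambda_\rho>0$ such that
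$$\#\{\phi:|z\cdot\alpha_\phi|<\lambda_\rho\}<k\quad\text{for every unit vector }z.\tag{8}$$

*Stages.* Round $\rho$ has $T_\rho$ stages for each $\phi$. Number all stages consecutively by $j=1,2,\dots$. Using the data $(\rho,c,h,\phi)$ of stage $j$, define
$$\xi_j=t_j\mathbf B_c\alpha_\phi+h\in\mathbb R^N,\qquad\Lambda_j=1+\sum_{l\le j}\|\xi_l\|_\infty.$$
Choose $t_j$ recursively, so large that
$$t_j\sigma_c\lambda_\rho\ge j\,(\Lambda_{j-1}+\|h\|_\infty)\tag{9}$$
and that the $2N+1$ numbers in $\Xi_j=\{0,\pm\xi_{j,1},\dots,\pm\xi_{j,N}\}$ are more than $2\Lambda_{j-1}+2^{j^2}$ apart. If two finitely supported sequences $\zeta,\zeta'\in\prod_l\Xi_l$ last differ at stage $j$, then
$$\Big|\sum_l\zeta_l-\sum_l\zeta'_l\Big|>2+2^{j^2}.\tag{10}$$

*Labels.* A label $\Omega$ consists of independent variables: $\omega$, uniform on $[0,1)$, and a *defect bit* $\beta_{c,i}\sim\mathrm{Bernoulli}(p_c)$ for each type $c$ and $i\in[N_c]$. At stage $j$, the label is *active in column $i$* if
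$$\lfloor Q_\rho\omega\rfloor=\phi(i)\quad\text{and}\quad\beta_{c,i}=0.$$
There is at most one such column. Define $m_j$ on $\Xi_j$ by $m_j(0)=1$, by $m_j(\pm\xi_{j,i})=1/2$ if the label is active in column $i$, and by $m_j=0$ elsewhere.

*The distribution.* The density $w(x)=(1-\cos x)/(\pi x^2)$ has Fourier transform $\Delta(s)=(1-|s|)^+$. Consider
$$w(x)\prod_{j\le J}\ \sum_{\zeta\in\Xi_j}m_j(\zeta)e^{\mathrm i\zeta x}.\tag{11}$$
Each factor is $1$ or $1+\cos(\xi_{j,i}x)$. By (10), these are probability densities whose Fourier transforms stabilize on compact sets as $J\to\infty$. By Lévy's continuity theorem they converge weakly to a probability measure $\mu_\Omega$, which depends measurably on $\Omega$. Its transform is the locally finite sum
$$\hat\mu_\Omega(s)=\sum_\zeta\Big(\prod_jm_j(\zeta_j)\Big)\Delta\Big(s+\sum_j\zeta_j\Big)\tag{12}$$
over finitely supported $\zeta\in\prod_j\Xi_j$. In particular, (10) gives
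$$\hat\mu_\Omega\Big(\sum_j\zeta_j\Big)=\prod_jm_j(\zeta_j).\tag{13}$$

Since $\hat\mu_\Omega=\Delta$ on $[-1,1]$, the truncation inequality for characteristic functions yields
$$\mu_\Omega\{|x|>4\}\le2\int_{-1/2}^{1/2}(1-\Delta(s))\,\mathrm ds=\tfrac12.$$
We define $X$ by drawing $\Omega$ and then drawing from $\mu_\Omega$ conditioned on $[-4,4]$. The Appendix shows that $d(X)=1$.

The positions $u\in[n]$ of a source word have independent labels $\Omega_u$. Given these labels, the law of $X^n$ is absolutely continuous with respect to
$$\nu=\mu_{\Omega_1}\times\dots\times\mu_{\Omega_n}.$$
Statements that hold $\nu$-almost surely therefore transfer to $X^n$.

### B. Achievability

*Lemma 3:* For $c=(\epsilon,n)$, the encoder $\mathbf B_c^{\mathrm T}$ has a Borel decoder with error probability at most $\epsilon$.

*Proof:* With probability $(1-p_c)^n=1-\epsilon$, the $\omega_u$ are distinct and each position $u$ has $\beta_{c,u}=0$. Fix such labels. For a round $\rho$ with data $(c,h)$, define a function that does not depend on the labels:
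$$F_\rho(y)=\frac{2^n}{T_\rho}\sum_{j\text{ in round }\rho}e^{\mathrm i t_j\alpha_{\phi(j)}\cdot y},$$
where $\phi(j)$ is the injection of stage $j$. Then
$$e^{\mathrm i h\cdot x}F_\rho(\mathbf B_c^{\mathrm T}x)=\frac{2^n}{T_\rho}\sum_{j\text{ in round }\rho}e^{\mathrm i\xi_j\cdot x}.\tag{14}$$

By (13), the summands on the right are uncorrelated under $\nu$. A summand has mean $2^{-n}$ if $\phi(u)=\lfloor Q_\rho\omega_u\rfloor$ for all $u$, and mean zero otherwise. For large $\rho$, exactly one injection meets this condition. Thus (14) has mean one and variance at most $4^nQ_\rho^n/T_\rho=2^{-\rho}$.

Along the rounds with data $(c,h)$, it follows that $F_\rho(\mathbf B_c^{\mathrm T}x)\to e^{-\mathrm ih\cdot x}$ for $\nu$-almost every $x$. Taking $h=\mathbf e_u/l$ and using $x_u=\lim_l\mathrm il(e^{-\mathrm ix_u/l}-1)$ gives the decoder. □

### C. An Obstruction to Decoding

*Definition 2 (Placements):* A *placement* of type $c$ is an $n\times N_c$ matrix $\mathbf U$ with entries in $\{0,\pm1\}$ and at most one nonzero entry in each row and each column. The pair $(u,i)$ is *defective* for type $c$ if the bit $\beta_{c,i}$ of position $u$ is one. A placement is *clean* if it vanishes at all defective pairs.

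*Lemma 4:* Fix a subspace $W\subset\mathbb R^n$ of dimension at most $n-2$, with orthogonal projection $\Pi$. The following holds for almost all labels. If every clean placement $\mathbf U$ of every type $c$ satisfies
$$\operatorname{col}(\mathbf U\mathbf B_c)\subset W\ \Longrightarrow\ \operatorname{col}(\mathbf U)\subset W,\tag{15}$$
then $\nu\{x:g(\Pi x)=x\}=0$ for every Borel map $g$.

*Proof: Step 1 (An extra direction).* For each of the countably many $(c,\mathbf U)$ with $\operatorname{col}(\mathbf U\mathbf B_c)\not\subset W$, pick $v\in\operatorname{col}(\mathbf U\mathbf B_c)\setminus W$. Choose $b$ outside $W$ and outside all the proper subspaces $W+\mathbb Rv$. Put $W'=W+\mathbb Rb$, and let $P$ be the orthogonal projection onto $(W')^\perp$. Then $P\mathbf U\mathbf B_c\ne0$ for all these $(c,\mathbf U)$.

There is a single $\delta>0$ such that all of them satisfy
$$\|P\mathbf U\mathbf B_c\|\ge\delta\sigma_c.\tag{16}$$
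Indeed, only finitely many have $k_c<n$. If $k_c\ge n$ and $I$ is the set of nonzero rows of $\mathbf U$, the image of the unit ball under $\mathbf U\mathbf B_c$ contains the ball of radius $\sigma_c$ in $\mathbb R^I$. The norm in (16) is then at least $\sigma_c\min\{\|P\mathbf e_u\|:P\mathbf e_u\ne0\}$.

*Step 2 (Late frequencies are far from $W'$).* Call $\mathbf U$ *active* at a stage of its type if position $u$ is active in column $i$ whenever $\mathbf U_{u,i}\ne0$. Active placements are clean.

In round $\rho$, call $(\mathbf U,\phi)$ *exceptional* if $\operatorname{col}(\mathbf U\mathbf B_c)\not\subset W$ and $\|P\mathbf U\mathbf B_c\alpha_\phi\|<\delta\sigma_c\lambda_\rho$. Apply (8) to a top right singular vector of $P\mathbf U\mathbf B_c$. By (16), each of the at most $(2N+1)^n$ placements belongs to fewer than $k$ exceptional pairs.

A given nonzero $\mathbf U$ is active at the stages of a given $\phi$ with probability at most $1/Q_\rho$. For $\rho\ge n$, some exceptional pair is therefore active with probability at most $2^{-\rho}$. By the Borel–Cantelli lemma, there is almost surely a $J>\sqrt n/\delta$ such that, at every stage $j>J$, no exceptional pair is active and the $n$ integers $\lfloor Q_\rho\omega_u\rfloor$ are distinct.

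Fix such labels satisfying (15), and let $I_W=\{u:\mathbf e_u\in W\}$. Suppose $\mathbf U$ is active at a stage $j>J$ and has a nonzero row outside $I_W$. By (15), $\operatorname{col}(\mathbf U\mathbf B_c)\not\subset W$. Hence (9) gives
$$\|P\mathbf U\xi_j\|\ge t_j\delta\sigma_c\lambda_\rho-\sqrt n\,\|h\|_\infty>\sqrt n\,\Lambda_{j-1}.\tag{17}$$

*Step 3 (Truncation).* Obtain $\nu'$ from $\nu$ by replacing $\mu_{\Omega_u}$ with the density (11), truncated at this $J$, for each $u\notin I_W$. We claim that $\hat\nu=\hat\nu'$ on $W'$.

Multiplying the expansions (12) writes $\hat\nu(s)$ as a weighted sum of terms $\prod_u\Delta(s_u+\sum_j\zeta_{j,u})$, where now $\zeta_j\in\mathbb R^n$. In a term of nonzero weight, each $\zeta_j$ with $j>J$ equals $\mathbf U\xi_j$ for an active placement $\mathbf U$. The terms absent from $\hat\nu'$ are those in which some such $\zeta_j$ is not supported on $I_W$.

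Take the last such $j$ in one of these terms, and let $s\in W'$. The projection $P$ annihilates $s$ and all later summands. The earlier summands have total norm at most $\sqrt n(\Lambda_{j-1}-1)$. By (17), $\|s+\sum_l\zeta_l\|>\sqrt n$, so the term vanishes. This proves the claim.

Consequently $(\Pi x,b\cdot x)$ has the same law under $\nu$ and $\nu'$. The nonzero vector $z=b-\Pi b$ is orthogonal to $W$, so it vanishes on $I_W$. Every line parallel to $z$ meets $\{x:b\cdot g(\Pi x)=b\cdot x\}$ in one point. Under $\nu'$, the coordinates outside $I_W$ have a joint density and are independent of the others. By Fubini's theorem this set is $\nu'$-null, and hence $\nu$-null. □

## VI. Converse for the Constructed Source

Fix $\mathbf A\in\mathbb R^{\kappa\times n}$ with $\kappa\le n-2$, and let $V$ be its row space. A placement $\mathbf U$ of type $c$ is *available* at $K\subset[n]$ if its rows in $K$ vanish and $\operatorname{col}(\mathbf U\mathbf B_c)\subset V_K$. Call $K$ *closed* if no nonzero clean placement is available at $K$.

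If $K$ is closed, then $W=V+\mathbb R^K$ satisfies (15). Indeed, take a clean $\mathbf U$ with $\operatorname{col}(\mathbf U\mathbf B_c)\subset W$ and set its rows in $K$ to zero. The result is clean and available, so it is zero, and $\operatorname{col}(\mathbf U)\subset\mathbb R^K$.

Moreover, $\mathbf Ax$ is a function of the projection of $x$ onto $W$, and there are only finitely many sets $K$. For any closed set $K$ chosen measurably from the labels, Lemma 4 therefore gives
$$\mathbb P\{g(\mathbf AX^n)=X^n\}\le\mathbb P\{|K|\ge n-\kappa-1\}\le\frac{\mathbb E|K|}{n-\kappa-1}.\tag{18}$$

It remains to find a small closed set. We build it by examining placements one at a time. Lemma 5 shows that their average yield is at most $N_c\psi_c$ positions each. Lemma 7 shows that their average cost is nearly $k_c$ dimensions of $V$ each.

### A. A Game With Hidden Defects

Each element of a finite set $E$ is defective with probability $p=1-q\in(0,1)$, independently. The state of the game is a *live set* $F\subset E$ and a subspace $\mathcal U\subset\mathbb R^F$. Initially $F=E$ and $\mathcal U=\{0\}$. Whenever $F$ shrinks, $\mathcal U$ is replaced by its restriction to the new live set. A vector is *clean* if it vanishes on the defective elements.

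The player has two moves:

- *buy* a vector $v\in\mathbb R^F\setminus\mathcal U$ with at most $N$ nonzero entries, which replaces $\mathcal U$ by $\mathcal U+\mathbb Rv$;
- *delete* an element of $F$.

After each move, all elements in the supports of clean vectors of $\mathcal U$ are *won* and leave $F$. The resulting space has no nonzero clean vector. The player makes a bounded number of moves, each determined by the sets won after the earlier moves.

*Lemma 5:* Under any strategy, the number $G$ of elements won and the number $M$ of purchases satisfy
$$\mathbb EG\le(q+q^2+\dots+q^N)\,\mathbb EM.\tag{19}$$

*Proof:* We may let the player finish by deleting all live elements, since this cannot decrease $G$. Call a purchase *blocked* if nothing is won at that move, and let $M'$ be the number of blocked purchases. It suffices to prove
$$\mathbb EG\le\frac qp\,\mathbb EM'\qquad\text{and}\qquad\mathbb EM'\le(1-q^N)\,\mathbb EM.\tag{20}$$

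*First inequality.* Call a defective element $y$ *critical* if, between some two moves, $\mathcal U$ contains a vector whose support has $y$ as its only defective element. Such a vector persists until $y$ is deleted, because defective elements are never won. At that deletion the vector is annihilated, so $\dim\mathcal U$ drops. Measured between moves, $\dim\mathcal U$ increases only at blocked purchases, and then by one. Hence at most $M'$ elements are critical.

Suppose that $y$ is won when the defect set is $\Gamma$. The run with defect set $\Gamma\cup\{y\}$ is identical until the move at which $y$ is won. At that move the vectors clean for $\Gamma$ form a line, since a move adds only one dimension or removes only one constraint. A vector spanning this line is nonzero at $y$. So in the second run nothing is won at that move, and $y$ is critical. Thus $\mathbb P\{y\text{ is won}\}\le(q/p)\,\mathbb P\{y\text{ is critical}\}$. Summing over $y$ proves the first inequality.

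*Second inequality.* Condition on the course of the game up to a purchase, and on the defects outside the current live set $F$. Let $\mathcal A(\mathcal U)$ be the increasing event, concerning the defects in $F$, that $\mathcal U$ has no nonzero clean vector.

The configurations on $F$ consistent with this conditioning are exactly those in $\mathcal A(\mathcal U)$. Every consistent configuration lies in $\mathcal A(\mathcal U)$. Conversely, compare a consistent configuration with any other one in $\mathcal A(\mathcal U)$. A vector in an earlier space of the game restricts on $F$ to an element of $\mathcal U$. If it is clean for either configuration, it therefore vanishes on $F$ and is clean for both. By induction on the moves, the two runs coincide.

The purchase of $v$ is thus blocked with conditional probability
$$\mathbb P(\mathcal A(\mathcal U+\mathbb Rv))\big/\mathbb P(\mathcal A(\mathcal U)).$$
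Form the matrix whose rows are $v$ and a basis of $\mathcal U$. On $\mathcal A(\mathcal U+\mathbb Rv)$, it has a nonzero maximal minor using only defective columns. Expanding this minor along $v$ shows that $\mathcal A(\mathcal U)$ and the event that $v$ is not clean are witnessed by disjoint sets of defects.

The van den Berg–Kesten inequality [12] states that, for independent bits, two increasing events have disjoint witnesses with probability at most the product of their probabilities. The ratio above is therefore at most $1-q^N$. Summing over the moves proves the second inequality. □

### B. Construction of a Closed Set

Put $\theta=r^{1/4}$, assume $\theta\le1/2$, and fix $D\in\mathbb N$. Call $K$ *sparse* if
$$\dim(V_K\cap\mathbb R^J)\le\theta^3|J|\quad\text{for all }J\subset[n]\setminus K.\tag{21}$$
If $K$ is sparse, $V_K$ contains no $\mathbf e_u$. No nonzero placement with $k_c\ge n$ is then available, because for such types $\operatorname{col}(\mathbf U\mathbf B_c)=\operatorname{col}(\mathbf U)$.

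For each of the finitely many types with $k_c<n$, run a game on $E=[n]\times[N_c]$, using the defects of that type and $N=N_c$. Start with $K=\emptyset$. Whenever a position $u$ enters $K$, delete its live pairs $(u,i)$ in every game. To *settle* $K$, add to it any of the following, until none remains outside $K$:

1) a set $J$ that violates (21);

2) a position $u$ such that some pair $(u,i)$ has been won in some game;

3) a position whose row is nonzero in $D$ purchased placements of one type.

A settled set is sparse. The live set of game $c$ is then $([n]\setminus K)\times[N_c]$, and its space is spanned by the purchases of that type with the rows in $K$ set to zero.

Settle $K$. If some available placement lies outside the space of its game, buy it and settle again. Repeat as long as possible, breaking ties by a fixed rule. Each position occurs in at most $D$ purchases of each type, so the procedure ends. At the end, every available placement lies in a space with no nonzero clean vector. Hence the final set $K$ is closed.

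Let $G_c$ and $M_c$ count the pairs won and the purchases in game $c$. By (1), rule 1) adds at most $\kappa/\theta^3$ positions in total. Therefore
$$|K|\le\frac{\kappa}{\theta^3}+\sum_c\Big(G_c+\frac{N_cM_c}D\Big).\tag{22}$$
Given the defects of the other types, the procedure is a strategy for game $c$. Lemma 5 and (2) give
$$\mathbb EG_c\le\mathbb EM_c\int_0^{N_c}(1-p_c)^t\,\mathrm dt=N_c\psi_c\,\mathbb EM_c.\tag{23}$$

### C. The Number of Purchases

The next lemma is where algebraic independence is used. Its proof follows the maximal-rank argument of [13].

*Lemma 6:* For finitely many types $c$, let $\mathcal M_c\subset\mathbb R^{n\times N_c}$ be a subspace spanned by rational matrices. Suppose a subspace $Z\subset\mathbb R^n$ contains $\operatorname{col}(\mathbf M\mathbf B_c)$ for all $c$ and all $\mathbf M\in\mathcal M_c$. Let $s_c$ be the codimension of $\{\mathbf M\in\mathcal M_c:\operatorname{col}(\mathbf M)\subset Z\}$ in $\mathcal M_c$. Then $\sum_ck_cs_c\le\dim Z$.

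*Proof:* For a family $\mathbf C=(\mathbf C_c)$ of $N_c\times k_c$ matrices, define
$$\Phi_{\mathbf C}:\bigoplus_c\mathcal M_c^{k_c}\to\mathbb R^n,\qquad(\mathbf M_{c,l})\mapsto\sum_c\sum_{l=1}^{k_c}\mathbf M_{c,l}\mathbf C_c\mathbf e_l.$$
In rational bases, the minors of $\Phi_{\mathbf C}$ are polynomials in $\mathbf C$ with rational coefficients. So $\Phi_{\mathbf B}$ has the largest rank in this family.

It follows that $\Phi_{\mathbf C}(\ker\Phi_{\mathbf B})\subset\operatorname{im}\Phi_{\mathbf B}$ for every $\mathbf C$. Otherwise, take $v\in\ker\Phi_{\mathbf B}$ with $\Phi_{\mathbf C}v\notin\operatorname{im}\Phi_{\mathbf B}$, and take vectors $v_a$ whose images form a basis of $\operatorname{im}\Phi_{\mathbf B}$. For small $t\ne0$, the vectors $\Phi_{\mathbf B+t\mathbf C}v_a$ and $t^{-1}\Phi_{\mathbf B+t\mathbf C}v=\Phi_{\mathbf C}v$ are independent, contradicting maximality.

Now let $\mathbf C$ range over the families with a single nonzero entry. If $(\mathbf M_{c,l})\in\ker\Phi_{\mathbf B}$, we find that every column of every $\mathbf M_{c,l}$ lies in $\operatorname{im}\Phi_{\mathbf B}\subset Z$. Hence $\dim Z\ge\operatorname{rank}\Phi_{\mathbf B}\ge\sum_ck_cs_c$. □

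*Lemma 7:* Let $\psi_0=\min_{\epsilon\in\mathcal E}\psi(\epsilon)$. For every realization of the labels,
$$(1-\chi)\sum_ck_cM_c\le\kappa,\qquad\text{where }\chi=\frac{\ln(4D)}{\ln(1/\theta)}+\frac{2\theta}{\psi_0}.\tag{24}$$

*Proof: Step 1 (Filtration by time).* Suppose there are $L$ purchases in all. Let $K_\tau$ be the settled set after $\tau$ purchases, for $0\le\tau\le L$, and put $K_{L+1}=[n]$. For $1\le\tau\le L+1$, define
$$J_\tau=K_\tau\setminus K_{\tau-1},\qquad Z_\tau=V_{K_{\tau-1}}\cap\mathbb R^{J_\tau}.$$
By (1), $\sum_\tau\dim Z_\tau\le\kappa$. By the sparsity of $K_{\tau-1}$,
$$\dim(Z_\tau\cap\mathbb R^J)\le\theta^3|J|\quad\text{for all }J\subset J_\tau.\tag{25}$$

Fix a type and drop its subscript. Let $\mathbf U_1,\dots,\mathbf U_M$ be its purchases, and define functionals on $\mathbb R^M$ by
$$f_{u,i}(a)=\sum_{l=1}^Ma_l(\mathbf U_l)_{u,i}.$$
Their coefficients lie in $\{0,\pm1\}$, and each has at most $D$ nonzero coefficients. For fixed $i$, their coefficient vectors have disjoint supports. At most $NM$ of the functionals are nonzero.

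Let $Y_\tau$ be the common kernel of the $f_{u,i}$ with $u\notin K_\tau$. A vector in $Y_\tau$ has nonzero coefficients only on placements among the first $\tau$ purchases. Otherwise the last placement it involves would already have been in the space of the game when it was bought. In particular,
$$\{0\}=Y_0\subset Y_1\subset\dots\subset Y_{L+1}=\mathbb R^M.$$

For $a\in Y_\tau$, let $\mathbf U^\tau(a)$ be $\sum_la_l\mathbf U_l$ with the rows in $K_{\tau-1}$ set to zero. Its nonzero rows lie in $J_\tau$. Each placement involved was available at a subset of $K_{\tau-1}$, so $\operatorname{col}(\mathbf U^\tau(a)\mathbf B)\subset Z_\tau$. Put
$$\mathcal R_\tau=\{a\in Y_\tau:\operatorname{col}(\mathbf U^\tau(a))\subset Z_\tau\},\qquad s_\tau=\dim Y_\tau-\dim\mathcal R_\tau.$$

The spaces $\mathbf U^\tau(Y_\tau)$ are rational. Apply Lemma 6 to all types at once for each $\tau$, and sum over $\tau$:
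$$\sum_ck_c\sum_\tau s_{c,\tau}\le\kappa.\tag{26}$$
It remains to prove, for the fixed type, that $\sum_\tau s_\tau\ge(1-\chi)M$.

*Step 2 (Refinement).* For each $\tau$ we construct a decreasing chain of rational subspaces from $Y^0=Y_\tau$ to $Y_{\tau-1}$. Given $Y^\ell$, let $\mathcal P_\ell$ be the set of pairs $(u,i)\in J_\tau\times[N]$ for which $f_{u,i}$ does not vanish on $Y^\ell$. If $\mathcal P_\ell$ is empty, then $Y^\ell=Y_{\tau-1}$ and we stop. Otherwise put
$$\mathcal R^\ell=Y^\ell\cap\mathcal R_\tau,\qquad s_{\tau,\ell}=\dim Y^\ell-\dim\mathcal R^\ell,$$
so that $s_{\tau,0}=s_\tau$.

Let $J$ be the set of positions occurring in $\mathcal P_\ell$. Apply Lemma 6 to $\mathbf U^\tau(Y^\ell)$ and $Z_\tau\cap\mathbb R^J$. By (25),
$$k\,s_{\tau,\ell}\le\theta^3|\mathcal P_\ell|.\tag{27}$$

For each $i$, consider the map from $a\in\mathcal R^\ell$ to the $i$th column of $\mathbf U^\tau(a)$. The disjointness of supports bounds its operator norm by $\sqrt D$. Its image lies in $Z_\tau$ and is supported on $\{u:(u,i)\in\mathcal P_\ell\}$, so (25) bounds its rank. The squared Frobenius norm is at most the rank times the squared operator norm. Summing over $i$ gives
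$$\sum_{(u,i)\in\mathcal P_\ell}\big\|f_{u,i}|_{\mathcal R^\ell}\big\|^2\le D\theta^3|\mathcal P_\ell|.\tag{28}$$

Call a pair in $\mathcal P_\ell$ *light* if its summand in (28) is at most $D\theta$. Let $Y^{\ell+1}$ be the common kernel in $Y^\ell$ of the light functionals. It is rational and contains $Y_{\tau-1}$. By (28), $|\mathcal P_{\ell+1}|\le\theta^2|\mathcal P_\ell|$, so the chain terminates.

The sets $\mathcal P_0$ for different $\tau$ are disjoint and have total size at most $NM$. Since $k\ge\theta^4\psi_0N$, (27) gives
$$\sum_\tau\sum_{\ell\ge1}s_{\tau,\ell}\le\frac{\theta^3}k\cdot\frac{\theta^2}{1-\theta^2}\,NM\le\frac{2\theta}{\psi_0}M.\tag{29}$$

*Step 3 (An integer determinant).* For each $(\tau,\ell)$, choose $m=\dim Y^\ell-\dim Y^{\ell+1}$ light functionals that are independent on $Y^\ell$. Altogether we obtain $M$ functionals. In an orthonormal basis adapted to the full chain of subspaces, their matrix is block triangular with nonsingular diagonal blocks. Their coefficients in the standard basis are integers. The product of the absolute determinants of the diagonal blocks is therefore at least one.

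The absolute determinant of block $(\tau,\ell)$ is the norm of the exterior product of its $m$ functionals restricted to $Y^\ell$. Split each functional into its component in $\mathcal R^\ell$, of norm at most $\sqrt{D\theta}$, and its orthogonal component, of norm at most $\sqrt D$. The orthogonal components lie in a space of dimension $s_{\tau,\ell}$.

In the expansion of the exterior product into $2^m$ terms, those with more than $s_{\tau,\ell}$ orthogonal components vanish. The squared determinant of the block is thus at most $(4D)^m\theta^{m-s_{\tau,\ell}}$. Multiplying over the blocks,
$$1\le(4D)^M\,\theta^{\,M-\sum_{\tau,\ell}s_{\tau,\ell}}.$$
Hence $\sum_{\tau,\ell}s_{\tau,\ell}\ge M\big(1-\ln(4D)/\ln(1/\theta)\big)$. Subtracting (29) gives $\sum_\tau s_\tau\ge(1-\chi)M$, and (26) completes the proof. □

### D. Proofs

*Proof of Theorem 3:* Take the source of Section V-A. Part 1) is Lemma 3. For part 2), suppose $\chi<1$. The closed set of Section VI-B satisfies
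$$\mathbb E|K|\le\frac\kappa{\theta^3}+\sum_cN_c\Big(\psi_c+\frac1D\Big)\mathbb EM_c\tag{30}$$
$$\le\frac{\theta\kappa}r+\frac1r\Big(1+\frac1{D\psi_0}\Big)\sum_ck_c\,\mathbb EM_c\tag{31}$$
$$\le\frac\kappa r\Big[\theta+\frac1{1-\chi}\Big(1+\frac1{D\psi_0}\Big)\Big],\tag{32}$$
where:

- (30): by (22) and (23);
- (31): by $r=\theta^4$ and $k_c\ge r\psi_cN_c$;
- (32): by Lemma 7.

Choose $D$ with $1/(D\psi_0)\le\eta/2$. As $r\to0$, both $\theta$ and $\chi$ tend to zero. For all sufficiently small $r$, depending only on $\mathcal E$ and $\eta$, we have $\chi<1$ and the bracket in (32) is at most $1+\eta$. Now (18) gives (5). □

*Proof of Theorem 2:* Let $m\ge2$, and apply Theorem 3 with $\mathcal E=\{\psi^{-1}(l/m):1\le l<m\}$, with $1/m$ in place of $\eta$, and with $r\le1/m$. By (5), every rate $R<1$ achievable with error probability $\epsilon$ satisfies $(1-\epsilon)\,r(1-R)\le(1+1/m)R$. Letting $\epsilon\downarrow0$,
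$$\mathsf R^*(0+)\ge\frac r{1+1/m+r}\ge\frac r{1+2/m}>0.$$

If $\psi(\epsilon)\le1-1/m$, there is $\epsilon'\in\mathcal E$ with $\epsilon'\le\epsilon$ and $\psi(\epsilon')\le\psi(\epsilon)+1/m$. Part 1) of Theorem 3 then gives
$$\mathsf R^*(\epsilon)\le r\psi(\epsilon')\le\Big(1+\frac2m\Big)\Big(\psi(\epsilon)+\frac1m\Big)\mathsf R^*(0+).$$
If $\psi(\epsilon)>1-1/m$, the same final bound follows from $\mathsf R^*(\epsilon)\le\mathsf R^*(0+)$. Taking $m\ge4/\eta$ proves (4). □

## VII. Concluding Remarks

For general memoryless sources, the fundamental limit of linear analog compression can depend on the error probability. No single-number characterization of the kind given in [1, Th. 6] can therefore cover them all. What holds in general is Theorem 1: any converse proved at vanishing error probability remains valid at error probability $\epsilon$ after multiplication by $\psi(\epsilon)$, and no larger factor works. In particular, $\mathsf R^*(\epsilon)$ vanishes either for every $\epsilon\in(0,1)$ or for none.

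The examples rely on exact measurements and specially chosen matrices, and we claim no noise robustness for them. Indeed, since $d(X)=1$, Lipschitz decoding of these sources requires rate one [1, Th. 9].

Two questions remain. Our construction approaches the extremal ratio by making $\mathsf R^*(0+)$ small, and we have not determined the best bound for a prescribed value of $\mathsf R^*(0+)$. We also do not know whether a single memoryless source can have $\mathsf R^*(0+)>0$ and $\mathsf R^*(\epsilon)\to0$ as $\epsilon\uparrow1$.

## Appendix: Information Dimension of the Source

Esseen's inequality [16] states that, for an absolute constant $C$, every probability measure $\mu$ on $\mathbb R$ gives each interval of length $1/m$ mass at most $\frac Cm\int_{-m}^m|\hat\mu(s)|\,\mathrm ds$.

By (10), the terms of (12) that do not vanish on $[-m,m]$ involve only stages $j\le\sqrt{\log m}$. Since $\sum_\zeta m_j(\zeta)\le2$ and $\int\Delta=1$, the integral for $\mu_\Omega$ is at most $2^{\sqrt{\log m}}$. Conditioning on $[-4,4]$ at most doubles probabilities. Averaging over $\Omega$, each value of $\lfloor mX\rfloor$ has probability at most $2C\,2^{\sqrt{\log m}}/m$. Hence
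$$\log m-\sqrt{\log m}-\log(2C)\le H(\lfloor mX\rfloor)\le\log(8m+1),$$
and $d(X)=1$. □
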